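# Distribution-Free Testing of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether labeled data are consistent with a convex function is the model-checking question of convex regression. We consider it in the setting of PAC learning with membership queries, for functions on the grid $\{0,\dots,n\}^d$ and an unknown distribution. Polylogarithmic testers were known for the line and for a stripe of three lines. We construct one for the plane, with $O(\varepsilon^{-1}\log^8 n)$ queries. It partitions the plane along the segments on which the tightest convex extension of two columns is affine. We also show that no such tester exists for $d\ge4$, where $n^{\Omega(d)}$ queries or samples are necessary. The best previous lower bound for adaptive testers was $\Omega(d\log n)$. The case $d=3$ remains open.

## 1 Introduction

Our subject is a decision problem. Given integers $n\ge2$ and $d\ge1$, the set $X=\{0,\dots,n\}^d$, called the *grid*, an unknown $f:X\to\mathbb R$, called the *target*, an unknown distribution $\mathcal D$ on $X$, and $\varepsilon\in(0,1)$, called the *proximity*, consider

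$$\operatorname{dist}_{\mathcal D}(f):=\min_{h:\mathbb R^d\to\mathbb R\text{ convex}}\ \Pr_{x\sim\mathcal D}[f(x)\ne h(x)].\tag{1}$$

We call $f$ *convex* if it is the restriction of a convex function on $\mathbb R^d$. A *tester* draws samples from $\mathcal D$ and queries $f$ adaptively at grid points. With probability at least $2/3$, it must accept if $f$ is convex and reject if $\operatorname{dist}_{\mathcal D}(f)\ge\varepsilon$. We count queries and samples, not running time.

This problem relates to others as follows:

- If $\mathcal D$ is uniform, it is the convexity testing problem of Parnas et al. (2003).
- If $\mathcal D$ is arbitrary, it is *distribution-free* testing (Goldreich et al., 1998; Halevy and Kushilevitz, 2007). The tester then checks the realizability assumption of a PAC learner.
- It cannot be solved efficiently by first learning $f$. The sum of $\|x\|^2$ and any function $X\to\{0,1\}$ is convex, so learning takes $\Omega(n^d)$ queries.

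Belovs et al. (2020) gave distribution-free testers for the line and for a stripe. They asked whether polylogarithmically many queries suffice for $d=2$ (their Open Problem 1), and more generally for every constant $d$. They also asked whether $2^{\Omega(d)}$ queries are necessary (their Open Problem 2). We address these questions in the distribution-free model.

**Table 1.** Query complexity for small constant $\varepsilon$

| Domain | Distribution | Bound | Source |
|---|---|---|---|
| line | unknown | $\Theta(\log n)$ | Belovs et al. |
| stripe of three lines | unknown | $O(\log^2n)$ | Belovs et al. |
| $d=2$ | uniform | $O(n)$ | Ben-Eliezer (2019) |
| $d\ge2$ | uniform or unknown | $\Omega(d\log n)$ | Belovs et al. |
| $d=2$ | unknown | $O(\log^8n)$ | Corollary 9 |
| $d\ge4$ | unknown | $n^{\Omega(d)}$ | Theorem 11 |

### 1.1 Contribution

In Section 3, we consider the tightest convex extension of a function given on two parallel columns. Shcherbatyi and Andres (2016) express its value at a point as a minimum over segments through that point, attained where the subgradients at the two ends agree. We use the minimizing segments themselves, as a coordinate system adapted to $f$.

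In Section 4, we build such coordinates at every scale and derive a deterministic local certificate of convexity in the plane. This answers Open Problem 1 affirmatively, for all distributions at once.

In Section 5, we prove a lower bound of $n^{\lfloor d/4\rfloor/30}$ for $d\ge4$ and large $n$. In the distribution-free model, this refutes the generalization to constant dimension and answers Open Problem 2 affirmatively. We claim no such lower bound for the uniform distribution.

All proofs are in Appendix A.

## 2 Related Work

### 2.1 Convex Extensions

Shcherbatyi and Andres (2016) characterize tightest convex extensions on $\Theta\times\{0,1\}$ in order to convexify learning with constrained labels. Our Lemma 3 is a discrete form of their optimality condition. The stripe tester of Belovs et al. (2020) evaluates the same extension on its middle line.

To evaluate the tightest convex extension of a whole grid, we combine the integer minimization algorithm of Veselov et al. (2020) with parametric search (Megiddo, 1979; Norton et al., 1992).

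### 2.2 Testing Convexity

The closest work is that of Belovs et al. (2020). Besides the bounds in Table 1, they show that non-adaptive testers need $\Omega((n/d)^{d/2})$ queries. Like their testers, ours compares a sample with reference points chosen dyadically. Lahiri et al. (2021) refine the bounds on the line. Black et al. (2023) and Chen et al. (2024) study convex sets. Ferreira Pinto Jr. et al. (2025) study convex functions under the Gaussian measure.

Our lower bound borrows two ideas. Erickson (2000) realizes point-line incidences by supporting hyperplanes in five dimensions. Halevy and Kushilevitz (2007) and Glasner and Servedio (2009) hide violations in many small groups, none of which is sampled twice. For comparison, monotonicity has a polylogarithmic distribution-free tester in every fixed dimension (Halevy and Kushilevitz, 2007).

## 3 Tightest Convex Extensions

In this section and the next, $d=2$. Points are written $(t,y)$, and a *column* is a set of points with the same $t$.

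**Definition 1.** The *tightest convex extension* of a convex $f$ is the function $F:[0,n]^2\to\mathbb R$ with

$$F(q):=\max\{\ell(q)\mid \ell\text{ affine},\ \ell\le f\text{ on }X\}.$$

An affine function $\pi$ *supports* $F$ at $q$ if $\pi\le F$ and $\pi(q)=F(q)$.

**Lemma 2.** *A deterministic procedure computes, for any $f$ and any $q\in[0,n]^2$, an affine function $\Pi_q$ from $O(\log^3n)$ queries. If $f$ is convex, then $\Pi_q$ supports $F$ at $q$.*

Let $M$ be the power of two in $(n^3,2n^3]$, and let $\eta:=n/M$. For columns $a<b$ and $u\in\{0,\dots,2M\}$, let $i(u)$ be the least integer that minimizes

$$F(a,i\eta)+F(b,(u-i)\eta)\qquad\text{subject to}\quad 0\le i\le M,\quad 0\le u-i\le M.\tag{2}$$

Up to a factor of two and the discretization, (2) evaluates the tightest convex extension of the two columns halfway between them. The *ruling* $r_u$ is the affine function of $t$ with $r_u(a)=i(u)\eta$ and $r_u(b)=(u-i(u))\eta$.

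We compute $i(u)$ by bisection, using $\Pi_q(q)$ for $F(q)$. This takes $O(\log^4n)$ queries. If $f$ is not convex, $r_u$ is defined by whatever index the bisection returns.

**Lemma 3.** *Let $f$ be convex.*

*(a) For $u\le u'$ and $t\in[a,b]$, we have $0\le r_{u'}(t)-r_u(t)\le(u'-u)\eta$. In the middle third of $[a,b]$, this difference is at least $(u'-u)\eta/3$.*

*(b) For every affine $\ell$, there are an index $u_0$ and minimizers $y_a,y_b$ of $F-\ell$ on the columns $a,b$ such that $|r_{u_0}(a)-y_a|\le\eta$ and $|r_{u_0}(b)-y_b|\le\eta$.*

**Lemma 4.** *Let $\ell\le F$ be affine, let $G:=F-\ell$, and let $\pi$ support $F$ at $q$. If $G(p_i)\le G(q)$ for all $i$, then $\pi\ge\ell$ at every point $q+\sum_i\theta_i(q-p_i)$ with $\theta_i\ge0$.*

## 4 Efficient Certificates in the Plane

A sample $x$ supplies both a value $f(x)$ and a candidate supporting plane $\Pi_x$. We must ensure that the plane of every accepted point lies below the value of every other accepted point, although the two may never be sampled together.

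We do so with subsets of $X$, called *tiles*, each of which carries a constant number of planes. A value is checked to lie above the planes of every tile that contains its point. A candidate plane is checked to lie below the maximum of the planes of each tile in a small cover of $X$.

### 4.1 Tiles

A *block* is an interval $I=[s,s+L)$, where $L$ is a power of two and $s\in[0,n]$ is a multiple of $L$. The *root block* is the shortest one that contains $[0,n]$, and we use only blocks inside it. The *slab* of $I$ is $[s-3L,s+3L]$. Its *reference column* is $c_I:=s-L$.

**Slab trees.** Let $I\subseteq I'$ be blocks such that the slab $[a,b]$ of $I'$ lies in $[0,n]$. The tree of $(I,I')$ uses the rulings between the columns $a$ and $b$.

- Its nodes are the intervals $[u,u+m]$ obtained by halving $[0,2M]$ until $m=1$. The *size* of a node is $w:=m\eta$.
- The tile of the root is $X\cap(I\times\mathbb R)$. The lower child of a tile receives its points with $y<r_{u+m/2}(t)$. The upper child receives the others.
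- The planes of a tile are the $\Pi_{(c_I,y)}$ with $y\in\frac{w}{128}\mathbb Z\cap[0,n]$ and $|y-r_u(c_I)|\le128w$.

**Column trees.** Each column of $X$ has a tree whose tiles are its points with $y$ in a given block. The planes of such a tile are $\Pi_q$ for its lowest and its highest point $q$.

For every $f$, convex or not, the tiles and their planes are determined by $f$, and the children of a tile partition it.

A tile *certifies* an affine $\ell$ if, at each of its points, one of its planes is at least $\ell$. To *explore* a tree is to visit its root and, recursively, the children of every visited tile that does not certify $\ell$. The exploration *fails*, and stops, if it meets a leaf that does not certify $\ell$ or would visit more than $133(\log_2M+2)$ tiles. Otherwise it *succeeds*. A block $I$ is *resolved* if the exploration of some tree $(I,I')$ succeeds.

### 4.2 Small Covers

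In this subsection, $f$ is convex, $\ell$ supports $F$ at a point of column $t_0$, and

$$G:=F-\ell,\qquad\gamma(t):=\min_{y\in[0,n]}G(t,y).$$

The function $\gamma$ is convex, non-negative and zero at $t_0$. Hence it is non-decreasing on $[t_0,n]$.

**Lemma 5.** *The exploration of every column tree succeeds.*

For a block $I$ of length $L$ with $c_I-L\ge t_0$, let $\omega(I)$ be the length of the interval

$$\Sigma_I:=\{y\in[0,n]\mid G(c_I-L,y)\le\gamma(c_I)\}.$$

The next lemma states an alternative. Either the rulings of a surrounding slab resolve $I$, or a sublevel set of $G$ is much wider than $\Sigma_I$.

**Lemma 6.** *Let $I\subseteq I'$ have lengths $L$ and $L'$, and let the slab $[a,b]$ of $I'$ lie in $[t_0,n]$. If the exploration of $(I,I')$ fails, then the column $c_I$ contains a segment on which $G\le\gamma(b)$ and whose length $\Delta$ satisfies*

$$\Delta L/L'>\max\{\eta,\,32\,\omega(I)\}.$$

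Widths are at most $n$, so the second alternative cannot occur often.

**Lemma 7.** *For every $L$, only $O(\log n)$ blocks of length $L$ that meet $[t_0,n]$ are unresolved.*

### 4.3 The Tester

**Algorithm 1.** The input is a point $x\in X$ in column $t_0$.

1. Set $\ell:=\Pi_x$. Reject if $\ell(x)\ne f(x)$.
2. Reject if $\pi(x)>f(x)$ for some plane $\pi$ of some tile that contains $x$.
3. Process the root block. A block is processed as follows.
   - If it misses $[t_0,n]$ or is resolved, do nothing more.
   - Otherwise, if its length exceeds one, process its halves.
   - Otherwise, explore its column tree, and reject if this fails.

   Reject as soon as more than $C\log^2n$ blocks have been processed, where $C$ is a sufficiently large absolute constant.
4. Repeat Steps 2 and 3 with the order of the columns reversed. Then accept.

**Theorem 8.** *Algorithm 1 is deterministic and makes $O(\log^8n)$ queries. If $f$ is convex, it accepts every point. For every $f$, some convex function on $\mathbb R^2$ agrees with $f$ at all accepted points.*

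**Corollary 9.** *For $d=2$, there is a distribution-free tester with $\lceil2/\varepsilon\rceil$ samples and $O(\varepsilon^{-1}\log^8n)$ queries that never rejects a convex function.*

## 5 Lower Bounds from Dimension Four

In dimension four, a convex function can have many facets through each of many points, with many of these points on each facet. We hide one inconsistent pair of a point and a facet among them.

Let $k:=\lfloor d/4\rfloor$, let $K\ge16$ be an integer, and write $[K]:=\{0,\dots,K-1\}$. Put $\kappa:=(\sqrt K/2)^k$ and $R:=12K^3$.

Choose greedily a code $\mathcal C\subseteq[K]^k$ with Hamming distance at least $k/2$. Each chosen word excludes at most $2^kK^{k/2}$ words, so $|\mathcal C|\ge\kappa\ge2$.

A *point* is a pair $p=(\alpha,\beta)\in[K]^k\times[K^2]^k$. A *line* is a pair $\xi=(\mu,\nu)$ with $\mu\in\mathcal C$, $\nu\in\mathbb Z^k$ and $\|\nu\|_\infty<K^2$. We write $p\in\xi$, and call $(p,\xi)$ a *flag*, if $\beta_i=\mu_i\alpha_i+\nu_i$ for all $i$. On $\mathbb R^{4k}$, define

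$$\ell_\xi(y):=\sum_{i=1}^k\Big(\frac{-2\mu_i\nu_i\,y_{i1}+2\nu_i\,y_{i2}-\mu_i^2\,y_{i3}+2\mu_i\,y_{i4}}{R}-\nu_i^2\Big),$$

$$z_p:=R\,(\alpha_i,\beta_i,\alpha_i^2,\alpha_i\beta_i)_{i\le k},\qquad v_\xi:=R\,(0,\nu_i,1,\mu_i)_{i\le k},\qquad V_\xi:=v_\xi+\{-1,1\}^{4k}.$$

Let $A(y)$ be the set of lines $\xi$ that maximize $\ell_\xi(y)$. We use three kinds of functions:

$$g_0:=\max_\xi\ell_\xi,\qquad g_p:=\max_\xi\Big(\ell_\xi-\frac{\mathbf 1[p\in\xi]}{2R}\Big),\qquad g_{p,\xi}(y):=\begin{cases}g_0(y)&\text{if }A(y)=\{\xi\},\\ g_p(y)&\text{otherwise.}\end{cases}$$

The first two are convex. Let $\mathcal D_p$ be the point mass at $z_p$. Let $\mathcal D_\xi$ put mass $1/5$ on $v_\xi$ and spread the rest uniformly over $V_\xi$.

**Lemma 10.** *(a) $A(z_p)$ is the set of lines through $p$, and $A(y)=\{\xi\}$ for every $y\in V_\xi\cup\{v_\xi\}$.*

*(b) For $y\in\mathbb Z^{4k}$, we have $g_p(y)=g_0(y)-1/(2R)$ if every line in $A(y)$ contains $p$, and $g_p(y)=g_0(y)$ otherwise.*

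*(c) For every flag $(p,\xi)$, each convex function differs from $g_{p,\xi}$ with probability at least $1/10$ under $(\mathcal D_p+\mathcal D_\xi)/2$.*

A tester that starts from $z_p$ sees $g_{p,\xi}$ as $g_p$ until it finds $\xi$. One that starts from $v_\xi$ sees it as $g_0$ until it finds another line through $p$.

**Theorem 11.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $d\ge4$, every distribution-free tester with $\varepsilon=1/10$ needs at least $n^{\lfloor d/4\rfloor/30}$ queries or samples.*

We note two points about this bound:

- It holds for adaptive testers with two-sided error.
- Reading all of $f$ takes $(n+1)^d$ queries, so the complexity is $n^{\Theta(d)}$ for $d\ge4$. We have not optimized the constant in the exponent.

## 6 Conclusion

Convexity on the grid is testable under unknown distributions with polylogarithmically many queries for $d\le2$, and it is not for $d\ge4$. The planar tester rests on the segments that realize tightest convex extensions between pairs of columns. We have not decided the case $d=3$. Our upper bound needs the rulings to be linearly ordered, and our lower bound needs four coordinates.

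## Appendix A: Proofs

### A.1 Proof of Lemma 2

A function $h$ on the integer points of a ball is *discrete convic* if $h(z)\ge h(y)$ whenever $z=y+\sum_i\theta_i(y-x_i)$ with $\theta_i\ge0$ and $h(x_i)\le h(y)$. We use the following result of Veselov et al. (2020): *in fixed dimension, a discrete convic function on a ball of radius $\rho$ can be minimized with $O(\log\rho)$ comparisons of its values.*

Let $f$ be convex and $\sigma\in\mathbb R^2$. Put $h_\sigma(z):=f(z)-\langle\sigma,z\rangle$ on $X$. At the other integer points of the ball of radius $2n$, let $h_\sigma$ be the distance to $[0,n]^2$ plus a constant that exceeds all values on $X$.

This function is discrete convic. If $y,z\in X$, then all $x_i\in X$, and convexity of $F$ applies. If $y\notin X$, convexity of the distance applies. The remaining case is immediate. Each comparison either does not depend on $\sigma$ or is, after two queries, the sign of a known affine function of $\sigma$.

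For $Q\subseteq X$, let $\varphi_Q(\sigma):=\max_{z\in Q}(\langle\sigma,z-q\rangle-f(z))$, and let $\varphi:=\varphi_X$. Then $F(q)=-\min\varphi$, and a minimizer $\sigma$ gives $\Pi_q(z):=\langle\sigma,z-q\rangle-\varphi(\sigma)$. Our sets $Q$ always contain the corners of the square. Hence $\varphi_Q$ is polyhedral and bounded below, and it attains its minimum on every affine subspace.

We claim that, for an affine subspace $H$ of dimension $j$, $O(\log^{j+1}n)$ queries yield a minimizer of $\varphi$ on $H$ and a queried set $Q$ with $\min_H\varphi_Q=\min_H\varphi$. For $j=0$, minimize $h_\sigma$ and put the minimizer into $Q$.

For $j\ge1$, let $\varphi^*$ be the least value of $\varphi$ found on $H$ so far, initially $\infty$. The convex set $W:=\{\sigma\in H\mid\varphi_Q(\sigma)<\varphi^*\}$ only shrinks as $Q$ and $\varphi^*$ are updated. If it becomes empty, the best point found satisfies the claim.

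We simulate the minimization of $h_\sigma$ for all $\sigma\in W$ at once. If a comparison is not constant on $H$, apply the claim to the hyperplane of $H$ on which it is a tie, and update $Q$ and $\varphi^*$. Now $W$ misses this hyperplane, so the comparison is constant on $W$.

At the end, add the output of the simulation to $Q$. Then $\varphi_Q=\varphi$ on $W$. If $W$ is not empty, a minimizer of $\varphi_Q$ on $H$ lies in $W$ and therefore minimizes $\varphi$. There are $O(\log n)$ recursive calls, which proves the claim.

The case $j=2$ gives the lemma. On other targets, the procedure returns $0$ if a step is undefined or the query bound is exceeded. ∎

### A.2 Proof of Lemma 3

The increments of $i\mapsto F(a,i\eta)$ are non-decreasing, and so are those of $i\mapsto F(b,i\eta)$. Merge the two lists, putting the increments of $b$ first in ties. The sum (2) is minimized by taking the $u$ smallest increments, so $i(u)$ is the number of increments of $a$ among the first $u$.

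Thus $r_{u'}-r_u$ is non-negative at $a$ and at $b$, and these two values sum to $(u'-u)\eta$. This gives (a).

For (b), let $\sigma$ be the slope of $\ell$ in $y$, and let $u_0$ be the number of increments below $\sigma\eta$. Then $r_{u_0}(a)$ and $r_{u_0}(b)$ minimize $F-\ell$ over the multiples of $\eta$ in their columns. By convexity, each lies within $\eta$ of a minimizer over $[0,n]$. ∎

### A.3 Proofs of Lemmas 4 and 5

For Lemma 4, the affine function $\pi-\ell$ equals $G(q)\ge0$ at $q$ and is at most $G(p_i)\le G(q)$ at $p_i$. It is therefore non-decreasing in every direction $q-p_i$. ∎

For Lemma 5, let $y^*$ minimize $G$ on the column. A tile strictly above or strictly below $y^*$ certifies $\ell$ by Lemma 4. A tile with a single point $q$ certifies $\ell$ because $\Pi_q(q)=F(q)$. So at most one tile per depth fails to certify $\ell$, and no leaf does. ∎

### A.4 Proof of Lemma 6

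Write $c:=c_I$. The interval $[c,c+2L]$ contains $I$ and lies in the middle third of $[a,b]$. For $t\in I$,

$$c-a\ge2L',\qquad 3L'\le t-a\le4L',\qquad t-c\ge L.\tag{3}$$

The function $F$ is affine on the cells of a subdivision of the square into lattice polygons. Hence $F(c,\cdot)$ is affine between consecutive rationals with denominator at most $n$. These rationals are at least $n^{-2}>\eta$ apart. Choose a minimizer $y_c$ of $G(c,\cdot)$ among them, and take $u_0,y_a,y_b$ from Lemma 3(b).

Let $\chi$ and $\lambda$ be the affine functions of $t$ with

$$\chi(a)=\lambda(a)=y_a,\qquad\chi(b)=y_b,\qquad\lambda(c)=y_c.$$

By convexity of $G$ and monotonicity of $\gamma$, we have $G\le\gamma(b)$ on the segment from $(c,y_c)$ to $(c,\chi(c))$. Let $\Delta$ be its length, and let $e:=\Delta L/L'$. We assume $e\le\max\{\eta,32\omega(I)\}$ and show that the exploration succeeds.

Let $w^*$ be the least node size that is at least $e$. It exists because the root has size $2n$. Call a tile of size $w$ *close* if it contains a point $(t,y)$ with $|y-\lambda(t)|\le w$. Call a tile *relevant* if its size is at least $w^*$ and it is the root or a child of a close tile. By Lemma 3(a), the tile of $[u,u+m]$ lies between $r_u$ and $r_{u+m}$.

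**Step 1: relevant tiles follow $\lambda$.** Let $[u,u+m]$ be relevant, of size $w$. Then $|r_u(t)-\lambda(t)|\le4w$ for some $t\in I$. For a child of a close tile, this follows from Lemma 3(a). For the root, it holds because $r_0=0$ and $|\lambda(t)|\le2n$ by (3).

Again by (3), $|\lambda(t)-\chi(t)|\le2\Delta$. Moreover, $|\chi-r_{u_0}|\le\eta\le w$ on $[a,b]$. Thus $|r_u(t)-r_{u_0}(t)|\le5w+2\Delta$. By Lemma 3(a), the difference of these two rulings at $a$ is at most three times as large. Hence $|r_u(a)-\lambda(a)|\le16w+6\Delta$.

The slope of $r_u-\lambda$ is therefore at most $(20w+6\Delta)/(3L')$ in absolute value. Since $e\le w$,

$$|r_u-\lambda|\le4w+\frac{2L}{3L'}(20w+6\Delta)\le22w\qquad\text{on }[c,c+2L].\tag{4}$$

This has three consequences.

- Every point $(t,y)$ of the tile satisfies $|y-\lambda(t)|\le23w$.
- The tile carries the plane $\Pi_{(c,q)}$ for every $q\in\frac w{128}\mathbb Z\cap[0,n]$ with $|q-y_c|\le24w$.
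- At most $133$ tiles of size $w$ are relevant, because their values $r_u(c)$ are at least $w/3$ apart.

**Step 2: a relevant tile that is not close certifies $\ell$.** Let $z=(t,y)$ be one of its points. By symmetry, assume $y>\lambda(t)+w$. By (3) and Step 1, the segment from $(a,y_a)$ to $z$ meets the column $c$ at a height $y'\in(y_c+w/2,\,y_c+23w]$, and $y'\le n$.

Let $q$ be the largest multiple of $w/128$ that is at most $y'$. Then $q>y_c$, and $z$ lies on or above the ray from $(a,y_a)$ through $(c,q)$. Lemma 4, with $p_1=(a,y_a)$ and $p_2=(c,y_c)$, gives $\Pi_{(c,q)}(z)\ge\ell(z)$.

**Step 3: every relevant tile of size $w=w^*$ certifies $\ell$.** Let $z=(t,y)$ be one of its points.

Suppose first that $e>\eta$. Then $w<2e\le64\omega(I)$. The segments from $\{c-L\}\times\Sigma_I$ to $z$ meet the column $c$ in a subinterval of $[0,n]$. By (3), its length is at least $\omega(I)/2>w/128$.

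By convexity, $\lambda(c-L)\in\Sigma_I$. So this subinterval contains a height within $23w$ of $y_c$, and hence a multiple $q$ of $w/128$ within $24w$ of $y_c$. The point $(c,q)$ lies between $z$ and a point $p\in\{c-L\}\times\Sigma_I$, and $G(p)\le\gamma(c)\le G(c,q)$. Lemma 4 gives $\Pi_{(c,q)}(z)\ge\ell(z)$.

Suppose now that $e\le\eta$, so that $w=\eta$. If $y_c<n$, let $q$ be the least multiple of $\eta/128$ above $y_c$. It lies in the interior of an interval that starts at $y_c$ and on which $F(c,\cdot)$ is affine. Thus $\pi:=\Pi_{(c,q)}$ also supports $F$ at $(c,y_c)$, and $\pi-\ell$ is non-decreasing in $y$.

Lemma 4 at $(c,y_c)$, with $p=(a,y_a)$, now shows that $\pi(z)\ge\ell(z)$ whenever $y\ge\lambda(t)$. Symmetrically, if $y_c>0$, a plane of the tile handles $y\le\lambda(t)$. If $y_c=n$, then $\lambda(t)\ge n$ and the second plane suffices. If $y_c=0$, the first suffices.

By Steps 2 and 3, a relevant tile that does not certify $\ell$ is close and larger than $w^*$. It is not a leaf, and its children are relevant. So only relevant tiles are visited. There are $\log_2M+2$ sizes, and Step 1 shows that the exploration succeeds. ∎

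### A.5 Proof of Lemma 7

Put $\delta_I:=c_I-t_0$. Only $O(1)$ blocks of length $L$ meet $[t_0,n]$ and have $\delta_I<8L$. For the others, define $\Phi(I):=\omega(I)\,\delta_I\le n^2$.

Let $I$ and $J$ be two such blocks, with $I$ unresolved and $D:=c_J-c_I\ge8L$. Let $L'$ be the largest power of two that is at most $\min\{D,\delta_I\}/8$. Let $I'\supseteq I$ be the block of length $L'$. Its slab satisfies

$$[a,b]\subseteq[c_I-4L',\,c_I+4L']\subseteq[t_0,c_J].$$

Lemma 6 yields a segment of length $\Delta$ in the column $c_I$ on which $G\le\gamma(b)\le\gamma(c_J)$, with $e:=\Delta L/L'>\max\{\eta,32\omega(I)\}$.

This segment and a minimizer of $G$ in the column $c_J$ span a triangle on which $G\le\gamma(c_J)$. The triangle meets the column $c_J-L$ in a segment of length $\Delta L/D$. Since $L'>\min\{D,\delta_I\}/16$,

$$\Phi(J)\ge\frac{eL'}{D}(\delta_I+D)\ge\frac{e\,\delta_I}{16}>\max\{\eta/2,\ 2\Phi(I)\}.$$

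Take every eighth unresolved block, from left to right. From the second term on, $\Phi$ is at least $\eta/2$, and it at least doubles at each step. The sequence therefore has $O(\log(n^2/\eta))=O(\log n)$ terms. ∎

### A.6 Proofs of Theorem 8 and Corollary 9

*Queries.* Visiting a tile takes $O(1)$ rulings and planes, and hence $O(\log^4n)$ queries. In Step 2, the point $x$ descends one path in each of $O(\log^2n)$ trees, which visits $O(\log^3n)$ tiles. Step 3 processes $O(\log^2n)$ blocks. For each, it explores $O(\log n)$ trees and visits $O(\log n)$ tiles per tree. The total is $O(\log^8n)$ queries.

*Convex targets.* Steps 1 and 2 pass by Lemma 2. Every processed block other than the root is a half of an unresolved block that meets $[t_0,n]$. By Lemma 7, there are $O(\log^2n)$ of these. Column trees succeed by Lemma 5. The same holds in the reversed order.

*Arbitrary targets.* Let $x$ and $z$ be accepted. By symmetry, assume that $z$ is not to the left of $x$. In Step 3 for $x$, the tiles that certify $\Pi_x$ cover all grid points in columns $t\ge t_0$. One of them contains $z$, so one of its planes $\pi$ has $\Pi_x(z)\le\pi(z)$.

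Step 2 for $z$ checks the same tile and the same plane, so $\pi(z)\le f(z)$. Thus $\Pi_x(z)\le f(z)$, with equality for $z=x$. The maximum of $\Pi_x$ over the accepted points $x$ is the required convex function. ∎

For Corollary 9, run Algorithm 1 on $\lceil2/\varepsilon\rceil$ samples and reject if it rejects any of them. If $\operatorname{dist}_{\mathcal D}(f)\ge\varepsilon$, Theorem 8 shows that the rejected points have mass at least $\varepsilon$. The tester then rejects with probability at least $1-\exp(-2)>2/3$. ∎

### A.7 Proof of Lemma 10

(a) Substitution gives

$$\ell_\xi(z_p)=\|\beta\|^2-\sum_i(\beta_i-\mu_i\alpha_i-\nu_i)^2.$$

Every point lies on exactly one line for each $\mu\in\mathcal C$. This proves the first statement.

For another line $\xi'=(\mu',\nu')$, the $i$-th summand of $\ell_\xi-\ell_{\xi'}$ at $v_\xi$ is $(\mu_i-\mu_i')^2+(\nu_i-\nu_i')^2$. If $(\mu_i,\nu_i)=(\mu_i',\nu_i')$, this summand vanishes everywhere. Otherwise it is at least one at $v_\xi$. On $V_\xi$, it differs from that value by at most $(4K^3+4K^2+K^2+2K)/R<1$. This proves the second statement.

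(b) At integer points, all values $\ell_\xi(y)$ lie in $\frac1R\mathbb Z$. So lines outside $A(y)$ stay at least $1/R$ below $g_0(y)$.

(c) By (a) and (b), $g_{p,\xi}=\ell_\xi$ on $V_\xi\cup\{v_\xi\}$. Since $|A(z_p)|\ge2$, we also have $g_{p,\xi}(z_p)<\ell_\xi(z_p)$.

Let $h$ be convex. If $h$ errs at $z_p$ or at $v_\xi$, we are done. Otherwise, let $\pi$ support $h$ at $v_\xi$. Then $\pi-\ell_\xi$ is zero at $v_\xi$ and negative at $z_p$, so it is a non-zero linear form in $y-v_\xi$.

Such a form is non-zero on at least half of $V_\xi$, and by symmetry it is positive on at least a quarter. At these points, $h\ge\pi>g_{p,\xi}$. Their mass is at least $\frac14\cdot\frac25=\frac1{10}$. ∎

### A.8 Proof of Theorem 11

We may assume $d=4k$: in any remaining coordinates, let $f$ be constant and let $\mathcal D$ be concentrated at zero. Let $K:=\lfloor(n/25)^{1/7}\rfloor$, which is at least $16$ for large $n$.

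**The instances.** The supports of all $\mathcal D_p$ and $\mathcal D_\xi$ lie in $[-12K^6,12K^6]^{4k}$. Place centers

$$o_j:=12K^6\,\mathbf 1+(24K^6+1)\,j,\qquad j\in[K]^{4k}.$$

Their spacing is odd, so every grid point has a unique nearest center. This partitions $X$ into *cells*, and cell $j$ contains all the supports translated by $o_j$.

Given functions $g^{(j)}$, define on cell $j$

$$f(y):=B\,\big(2\langle o_j,y\rangle-\|o_j\|^2\big)+g^{(j)}(y-o_j).\tag{5}$$

Fix $B$ so large that, for every choice of the $g^{(j)}$ among $g_0$ and the $g_p$, the function $f$ equals on $X$ the maximum over $j$ of the right-hand side of (5). For such choices, $f$ is convex.

The distribution $\mathcal D$ picks a uniform cell $j$ and then samples from a distribution $\mathcal D^{(j)}$ translated by $o_j$. For each cell independently, draw a uniform flag $(p,\xi)$.

- In a *yes-instance*, $(g^{(j)},\mathcal D^{(j)})$ is $(g_p,\mathcal D_p)$ or $(g_0,\mathcal D_\xi)$, by an independent fair coin.
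- In a *no-instance*, it is $(g_{p,\xi},(\mathcal D_p+\mathcal D_\xi)/2)$.

Yes-instances are convex. By Lemma 10(c), no-instances have $\operatorname{dist}_{\mathcal D}(f)\ge1/10$.

**Counting flags.** There are $K^{3k}|\mathcal C|$ flags and at most $(2K^2)^k|\mathcal C|$ lines. Let $|\xi|\le K^k$ be the number of points on $\xi$. For the line of a uniform flag,

$$\mathbb E\big[K^{k/2}/|\xi|\big]\le K^{k/2}(2/K)^k=1/\kappa.\tag{6}$$

Two distinct lines share at most $K^{k/2}$ points. Indeed, they are disjoint if $\mu=\mu'$. Otherwise, $\alpha_i$ is determined in each of the at least $k/2$ coordinates where $\mu_i\ne\mu_i'$.

**Indistinguishability.** Consider a tester with at most $q$ samples and $q$ queries, and fix its coins. We may assume that it draws $q$ samples before its first query.

The cells of the samples are independent of the instance. They are distinct except with probability at most $q^2/K^{4k}\le q^2/\kappa$. Condition on distinct cells. The samples then have the same law in yes-instances and in no-instances.

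Define a *reference run*. It answers queries by (5), using $g_p$ in a cell whose sample is $z_p$ and $g_0$ in all other cells. Given the samples, its queries are fixed. The true run equals the reference run unless one of these queries has a different true answer.

Let $y$ be such a query, in the coordinates of its cell. By Lemma 10, the cases are as follows.

1. *The cell has no sample.* A different answer requires that the uniform point $p$ lie on a fixed line of $A(y)$. The probability is at most $K^{-2k}\le1/\kappa$.
2. *The cell has a sample, in a yes-instance.* The answers agree.
3. *The sample is $z_p$, in a no-instance.* A different answer requires $A(y)=\{\xi\}$. The line $\xi$ is uniform among the $|\mathcal C|$ lines through $p$, so the probability is at most $1/\kappa$.
4. *The sample comes from $\mathcal D_\xi$, in a no-instance.* It determines $\xi$, and $p$ is uniform on $\xi$. A different answer requires $A(y)\ne\{\xi\}$ and that $p$ lie on a fixed line of $A(y)\setminus\{\xi\}$. The probability is at most $K^{k/2}/|\xi|$.

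Sum over the queries. In the fourth case, also sum over the at most $q$ sampled cells and apply (6). The true run leaves the reference run with probability at most $q/\kappa$ in a yes-instance, and at most $(q+q^2)/\kappa$ in a no-instance.

The two acceptance probabilities thus differ by at most $4q^2/\kappa$, also after averaging over the coins. They must differ by at least $1/3$. Hence

$$q\ge\sqrt{\kappa/12}\ge\Big(\tfrac14(K/4)^{1/4}\Big)^k\ge n^{k/30}$$

for all $n$ above an absolute constant. ∎
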